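\documentclass[conference]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rank}{\mathrm{Rank}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$}

\begin{document}

\title{The Failure Probability at a Sink Node of Random Linear Network Coding: Equivalence with Random Channel Deletion at Fixed Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large a field does random linear network coding need on a given network? For one sink and a fixed rate $w$, we answer this question up to a constant factor on every single source acyclic network. Let $Q_w(p)$ be the probability that the minimum cut capacity falls below $w$ when channels are deleted independently with probability $p$. We prove that, with uniform coefficients in a field of size $q$, the failure probability at the sink lies between $Q_w(4^{-w-1}/q)$ and $Q_w(1/q)$. The lower bound is the new part, and its constant does not depend on the network, the field or the size of the failure probability. For large rates we prove two more lower bounds, each of which loses an absolute factor in probability. Over a fixed field the deletion probability can be of order $1/w$, which is optimal. For $q\geq w$ it can be of order $1/(qw^2\log^2q)$.
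\end{abstract}

\section{Introduction}
Ahlswede \emph{et al.} \cite{ACLY} proved that coding inside a network attains the minimum cut bound for multicast. Linear codes suffice \cite{LYC}, \cite{KM}, and they can be built efficiently when the topology is known \cite{Jaggi}. Ho \emph{et al.} \cite{Ho06} showed that the nodes may instead choose their coefficients at random. A sink then fails to decode with some probability $P_{e_t}$, and the designer has to choose the field size $q$ so that this probability is small.

Upper bounds on the failure probability were given in \cite{Ho06} and sharpened by Geil \emph{et al.} \cite{GMT} and by Balli, Yan and Zhang \cite{BYZ}. Its limiting behavior for a fixed network and $q\to\infty$ was studied in \cite{BYZ}, \cite{BZ}. Guang and Fu \cite{GF}, whose paper is our starting point, obtained upper bounds that improve as more of the topology is used, and identified plait networks as the worst case; see also \cite{GF13}, \cite{LGF}. They also gave the lower bound $P_{e_t}\geq q^{-(C_t-w+1)}$, where $w$ is the rate and $C_t$ is the minimum cut capacity. These bounds are attained, exactly or asymptotically, by extreme networks. For a given large network, however, the necessary and the sufficient field sizes that they provide can be arbitrarily far apart.

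The work closest to ours is that of Ho, M\'edard, Shi, Effros and Karger \cite{Ho03}, who bounded the failure probability from above by means of a network with unreliable links. We prove a converse for a single sink. Let $Q_w(p)$ be the probability that fewer than $w$ channel-disjoint paths to the sink survive when channels are deleted independently with probability $p$. We show that for every acyclic network, every rate and every finite field,
\[
Q_w(4^{-w-1}/q)\leq P_{e_t}\leq Q_w(1/q).
\]
The right inequality is the bound by unreliable links, and we do not claim it as new. To our knowledge, no converse that is uniform in the network was known.

The two inequalities determine the required field size up to a factor depending only on $w$. They also show that enlarging the field by such a factor never hurts, whatever the two characteristics are. Section IV improves the dependence on $w$ when the field is fixed and when $q\geq w$.

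\section{Linear Network Coding and Preliminaries}
A network is a finite acyclic directed graph $G=(V,E)$ with a source $s$ and a sink $t$. Channels have unit capacity and may be parallel. Since we study one sink, any other sinks count as ordinary nodes. The sets of channels entering and leaving a node $v$ are $In(v)$ and $Out(v)$. We have $Out(t)=\emptyset$, and $In(s)$ consists of $w\geq1$ imaginary channels, which do not belong to $E$.

Let $\mF$ be a field with $q$ elements. The global kernels of the imaginary channels are the standard basis columns of $\mF^w$. For $e\in E$,
\[
f_e=\sum_{d\in In(tail(e))}k_{d,e}f_d ,
\]
where all coefficients $k_{d,e}$, including those at the source, are independent and uniform in $\mF$. We write $k_e=(k_{d,e})_d$. A message is a row vector $x\in\mF^w$, and channel $e$ carries $xf_e$. The decoding matrix is $F_t=(f_e:e\in In(t))$, and we put $K=\{x:xF_t=0\}$.

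\begin{defn}
The failure probability at $t$ is
\[
P_{e_t}=Pr(\Rank(F_t)<w)=Pr(K\neq0).
\]
\end{defn}

Let $\mu_p$ denote the law of a random subset of a given ground set that contains each element independently with probability $p$.

\begin{defn}
For $D\subseteq E$, let $C_t(D)$ be the minimum cut capacity between $s$ and $t$ in $G-D$. Define
\[
Q_w(p)=Pr(C_t(D)<w),\qquad D\sim\mu_p .
\]
\end{defn}

Let $\mU=\{D:C_t(D)=0\}$. This family is increasing, that is, closed under taking supersets. For $T\subseteq E$, let $K_T$ be the space $K$ obtained after setting $k_e=0$ for all $e\in T$. This amounts to random coding on $G-T$.

When all coefficients except $k_e$ are fixed, we have
\begin{equation}\label{rankone}
F_t=F_t^0+f_eg_e ,
\end{equation}
where the matrix $F_t^0$ and the row $g_e$ do not depend on $k_e$. So changing $k_e$ changes the rank by at most one, and every minor of $F_t$ is an affine function of $k_e$.

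Number the channels $e_1,\dots,e_n$ so that at each node the incoming channels precede the outgoing ones. Call a node \emph{active} for $x$ if one of its incoming channels carries a nonzero symbol. For $x\neq0$, define $Z(x)\subseteq E$ as follows. A channel $e$ with an active tail belongs to $Z(x)$ if $xf_e=0$. A channel with an inactive tail belongs to $Z(x)$ if an auxiliary coin $\xi_e$ equals $1$. The coins are independent of everything else, with $Pr(\xi_e=1)=1/q$.

\begin{lemma}\label{single}
For each $x\neq0$, the set $Z(x)$ has law $\mu_{1/q}$, and $x\in K$ if and only if $Z(x)\in\mU$.
\end{lemma}
\begin{proof}
Reveal the pairs $(k_e,\xi_e)$ in order. Whatever has been revealed, the next channel joins $Z(x)$ with probability $1/q$. By induction, a node is active exactly when it can be reached from $s$ in $G-Z(x)$.
\end{proof}

\section{Failure Probability at a Sink Node and Random Channel Deletion}
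We pass from deletion to coding one channel at a time, in the manner of McDiarmid's comparisons of percolation models \cite{McD}. At stage $j$, the imaginary channels and $e_1,\dots,e_j$ are \emph{coded}, and their kernels are known. The channels of $E_j=\{e_{j+1},\dots,e_n\}$ are \emph{pending}, and a subset $D\subseteq E_j$ is deleted.

For $X\subseteq V\setminus\{t\}$, let $c(X)$ be the number of channels of $E_j\setminus D$ that leave $X$. For a subspace $L$ of messages, write $f\perp L$ if $xf=0$ for all $x\in L$. Let $A(L)$ be the set of heads of the coded channels $d$ with $f_d\not\perp L$. Define
\[
\lambda_{j,D}(L)=\min\{c(X):A(L)\subseteq X\subseteq V\setminus\{t\}\},
\]
with value $\infty$ if $t\in A(L)$. We call the function $\lambda=\lambda_{j,D}$ a \emph{state}. It is nondecreasing in $L$. The state is \emph{blocked} if $\lambda(L)<\dim L$ for some $L$.

At stage $0$ we have $\lambda(L)=C_t(D)$ for all $L\neq0$, so the state is blocked exactly when $C_t(D)<w$. At stage $n$, $\lambda(L)$ is $0$ for $L\subseteq K$ and $\infty$ otherwise, so the state is blocked exactly when decoding fails.

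A set $I$ of coded channels is \emph{linked} if $E_j\setminus D$ contains channel-disjoint paths to $t$, one from $head(d)$ for each $d\in I$. Empty paths are allowed. For a linked set, clearly
\begin{equation}\label{weight}
\lambda(L)\geq|\{d\in I:f_d\not\perp L\}|.
\end{equation}
We say that $I$ \emph{coordinatizes} a subspace $M$ if $x\mapsto(xf_d)_{d\in I}$ is an isomorphism from $M$ to $\mF^I$.

\begin{lemma}\label{info}
If a linked set coordinatizes $\mF^w$, the state is not blocked. If the state is not blocked, every subspace $M$ is coordinatized by some linked set.
\end{lemma}
\begin{proof}
The first assertion follows from (\ref{weight}). For the second, consider two matroids on the coded channels. The first is the linear matroid of the functionals $x\mapsto xf_d$ on $M$, with rank function $r_1$. The second is the matroid of linked sets \cite{Perfect}. By the max-flow min-cut theorem, its rank function is
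\[
r_2(J)=\min_{X\not\ni t}\big(c(X)+|\{d\in J:head(d)\notin X\}|\big).
\]
Edmonds' intersection theorem \cite{Edmonds} says that the largest common independent set has size $\min_J(r_1(J^c)+r_2(J))$.

Fix $J$ and a set $X$ attaining $r_2(J)$. Let $O$ consist of the coded channels with head outside $X$, and let $L$ be the subspace of $M$ on which their kernels vanish. Then $A(L)\subseteq X$, so $c(X)\geq\lambda(L)\geq\dim L$. Hence
\[
r_1(J^c)+r_2(J)\geq r_1(O)+c(X)\geq\dim M .
\]
A common independent set of size $\dim M$ is the set required.
\end{proof}

Now fix $j\geq1$, the kernels at stage $j-1$, and $D\subseteq E_j$. Write $e=e_j=(u,v)$. No pending channel enters $u$. The states in which $e$ is deleted, present and coded are, respectively,
\[
\lambda^0=\lambda_{j-1,D\cup\{e\}},\quad
\lambda^1=\lambda_{j-1,D},\quad
\lambda^*=\lambda_{j,D}.
\]
Only $\lambda^*$ depends on $k_e$. We have $\lambda^0\leq\lambda^1\leq\lambda^0+1$. Call $L$ \emph{pivotal} if $\lambda^1(L)\neq\lambda^0(L)$.

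\begin{lemma}\label{step}
We have $\lambda^*(L)\geq\lambda^0(L)$, with equality if $f_e\perp L$ or if $L$ is not pivotal. If $\lambda^1$ is blocked, then so is $\lambda^*$.
\end{lemma}
\begin{proof}
The definitions of $\lambda^*(L)$ and $\lambda^0(L)$ differ only in that $v$ is added to $A(L)$ when $f_e\not\perp L$. This gives the inequality and the first case of equality.

Suppose that $\lambda^1(L)=\lambda^0(L)<\infty$, and let $X$ attain $\lambda^1(L)$. Then $e$ does not leave $X$, so $v\in X$ or $u\notin X$. If $u\notin X$, all kernels entering $u$ vanish on $L$, and hence $f_e\perp L$. In both cases $X$ is admissible for $\lambda^*(L)$, and equality follows.

Finally, suppose that $\lambda^1(L)<\dim L$. If $L$ is not pivotal, then $\lambda^*(L)<\dim L$. If it is pivotal, $L'=\{x\in L:xf_e=0\}$ satisfies
\[
\lambda^*(L')=\lambda^0(L')\leq\lambda^1(L)-1<\dim L-1\leq\dim L' .
\]
So $\lambda^*$ is blocked in either case.
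\end{proof}

\begin{thm}\label{main}
For every network $G$, every rate $w$ and every field of size $q$,
\[
Q_w\!\left(\frac{1}{4^{w+1}q}\right)\leq P_{e_t}\leq Q_w\!\left(\frac1q\right).
\]
\end{thm}
\begin{proof}
\emph{Lower bound.} It is not enough to follow the probability of being blocked, because coding a channel whose deletion would block the state may block it with probability only $q^{-w}$. We therefore also give credit for messages that are close to being cut off. Put
\[
z=\frac{3}{4q},\qquad y=(q-1)z,\qquad\gamma=\frac{y}{(1+y)^w},
\]
so that $3/8\leq y<1$. For a state $\lambda$, define
\[
\Psi(\lambda)=\sum_{\dim L=1}z^{\lambda(L)},
\]
where $z^\infty=0$. Let $\Phi(\lambda)=1$ if $\lambda$ is blocked, and $\Phi(\lambda)=\gamma\Psi(\lambda)$ otherwise.

If $\lambda$ is not blocked, Lemma \ref{info} gives a linked set that coordinatizes $\mF^w$. By (\ref{weight}), the value of $\lambda$ on a line is at least the Hamming weight of that line in these coordinates. Therefore
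\begin{equation}\label{apriori}
\Psi(\lambda)\leq\frac{(1+y)^w-1}{q-1}<\frac z\gamma .
\end{equation}
In particular, $0\leq\Phi\leq1$ for all states.

We claim that, for $p=4^{-w-1}/q$,
\begin{equation}\label{drift}
\Ex_{k_e}\Phi(\lambda^*)\geq(1-p)\Phi(\lambda^1)+p\,\Phi(\lambda^0).
\end{equation}
If $\lambda^1$ is blocked, the left side is $1$ by Lemma \ref{step}. So assume that $\lambda^1$ is not blocked, and let $\Pi$ be the sum of $z^{\lambda^0(L)}$ over the pivotal lines $L$.

By Lemma \ref{step} and (\ref{apriori}),
\[
\Psi(\lambda^*)\leq\Psi(\lambda^0)\leq\Psi(\lambda^1)/z<1/\gamma .
\]
Thus $\Phi(\lambda^*)\geq\gamma\Psi(\lambda^*)$, whether or not $\lambda^*$ is blocked. A line that is not pivotal contributes equally to the three sums $\Psi$. A pivotal line $L$ contributes $z^{\lambda^0(L)+1}$ to $\Psi(\lambda^1)$. It contributes $z^{\lambda^0(L)}$ to $\Psi(\lambda^*)$ when $f_e\perp L$, which has probability at least $1/q$. Hence
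\begin{equation}\label{gain}
\Ex_{k_e}\Phi(\lambda^*)-\Phi(\lambda^1)\geq\gamma\Big(\frac1q-z\Big)\Pi=\frac{\gamma\Pi}{4q}.
\end{equation}

Next we show that
\begin{equation}\label{cost}
\Phi(\lambda^0)-\Phi(\lambda^1)\leq y^{1-w}\Pi .
\end{equation}
If $\lambda^0$ is not blocked, the left side is at most $\gamma\Pi$, which suffices. Otherwise take $M$ with $\lambda^0(M)<m=\dim M$, and coordinatize $M$ by a set that is linked in the state $\lambda^1$. Exactly $(q-1)^{m-1}$ lines $L\subseteq M$ have no zero coordinate. Each of them satisfies $\lambda^1(L)\geq m$ and $\lambda^0(L)\leq m-1$, and so is pivotal. Thus $\Pi\geq y^{m-1}\geq y^{w-1}$, and (\ref{cost}) follows.

Since $y/(1+y)\geq3/11>1/4$, we have
\[
\frac{\gamma y^{w-1}}{4q}=\frac1{4q}\Big(\frac y{1+y}\Big)^w\geq p .
\]
So (\ref{gain}) and (\ref{cost}) imply (\ref{drift}).

Average (\ref{drift}) over the earlier coefficients and over $D\sim\mu_p$. It follows that $\Ex\Phi(\lambda_{j,D})$ is nondecreasing in $j$. At stage $0$ it is at least $Q_w(p)$. At stage $n$ a state that is not blocked has $\Psi=0$, so the expectation equals $P_{e_t}$.

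\emph{Upper bound} (cf.\ \cite{Ho03}). By the same averaging, it suffices to show that
\begin{align*}
Pr(\lambda^*\text{ blocked})\leq{}&(1-1/q)\,\one[\lambda^1\text{ blocked}]\\
&+(1/q)\,\one[\lambda^0\text{ blocked}].
\end{align*}
If $\lambda^1$ is blocked, the right side is $1$. If $\lambda^0$ is not blocked, the left side is $0$. In the remaining case, let $I$ be linked in the state $\lambda^1$ and coordinatize $\mF^w$. One of its paths uses $e$, for otherwise $\lambda^0$ would not be blocked. This path starts at $u$, so it belongs to some $d\in I\cap In(u)$. Replacing $d$ by $e$ gives a linked set at stage $j$. It coordinatizes $\mF^w$ for all but one value of $k_{d,e}$, whatever the other coefficients are. By Lemma \ref{info}, the left side is at most $1/q$.
\end{proof}

\begin{rem}
By Lemma \ref{single}, the upper bound is an equality for $w=1$. The constant in the lower bound has to depend on $w$, as the next example shows.
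\end{rem}

\begin{eg}
The plait network of \cite{GF} has $r+1$ consecutive groups of $w$ parallel channels. For this network, $1-P_{e_t}=\prod_{i=1}^w(1-q^{-i})^{r+1}$ and $1-Q_w(p)=(1-p)^{w(r+1)}$. Since $\prod_i(1-q^{-i})\geq\exp(-2/(q-1))$, the inequality $Q_w(p)\leq P_{e_t}$ forces $p\leq2/(w(q-1))$.
\end{eg}

For $w\leq C_t$, the polynomial $Q_w$ increases strictly from $0$ to $1$ on $[0,1]$. Theorem \ref{main} therefore gives the required field size.

\begin{corollary}\label{size}
Let $w\leq C_t$ and $0<\varepsilon<1$, and define $p_\varepsilon$ by $Q_w(p_\varepsilon)=\varepsilon$. Then $P_{e_t}\leq\varepsilon$ over every field with $q\geq1/p_\varepsilon$, and $P_{e_t}>\varepsilon$ over every field with $q<4^{-w-1}/p_\varepsilon$.
\end{corollary}

Thus the necessary and the sufficient symbol lengths differ by $2w+2$ bits, however large the network and however small $\varepsilon$. We can also compare unrelated fields. This contrasts with linear solvability for several sinks, which need not pass to a larger field \cite{SYLL}.

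\begin{corollary}\label{mono}
Let $G'$ be a network containing $G$, with the same source, sink and rate, and let $q'\geq4^{w+1}q$. The failure probability at $t$ on $G'$ over a field of size $q'$ is at most that on $G$ over a field of size $q$.
\end{corollary}
\begin{proof}
Adding channels cannot increase $Q_w$. Apply the upper bound of Theorem \ref{main} to $G'$ and the lower bound to $G$.
\end{proof}

\begin{rem}
Suppose that the channels are also erased independently with probability $\theta$. Conditioning on the erasures shows that Theorem \ref{main} holds with each $Q_w(p)$ replaced by $Q_w(\theta+(1-\theta)p)$. The same is true of Theorems \ref{small} and \ref{large} below.
\end{rem}

\section{The Lower Bounds for Large Rates}
The factor $4^{w+1}$ becomes costly when $w$ grows. We first show that, over a fixed field, a factor linear in $w$ is enough.

\begin{thm}\label{small}
For every network $G$, every rate $w$ and every field of size $q$,
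\[
P_{e_t}\geq\frac16\,Q_w\!\left(\frac1{4^qw}\right).
\]
\end{thm}
\begin{proof}
Put $\Lambda=4^q$ and $a=1/(2q)$, so that $\Lambda^{-a}=1/2$. By convexity,
\begin{equation}\label{chord}
(1+Y)^{-a}\leq1-\frac{Y}{2(\Lambda-1)}\qquad(0\leq Y\leq\Lambda-1).
\end{equation}
Let $L_{j,D}$ be the space of messages that vanish on every coded channel whose head can reach $t$ in $E_j\setminus D$. Define
\[
\Theta_j=\Ex_D\,\Lambda^{\dim L_{j,D}},\qquad D\sim\mu_{1/\Lambda}\text{ on }E_j .
\]
We show that $\Ex\,\Theta_j^{-a}$ is nonincreasing in $j$.

Fix the kernels at stage $j-1$, and let $e=e_j=(u,v)$. For $D\subseteq E_j$, put $L=L_{j-1,D\cup\{e\}}$ and $\kappa=\dim L-\dim L_{j-1,D}$. If $\kappa=0$, then $L_{j,D}=L$. If $\kappa\geq1$, then $v$ reaches $t$, and the restriction of $f_e$ to $L$ is uniform in a space of dimension $\kappa$. In that case $L_{j,D}=L$ when $f_e\perp L$, which has probability $q^{-\kappa}$, and otherwise $L_{j,D}$ is a hyperplane of $L$.

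With $\Gamma=\Ex_D\Lambda^{\dim L-\min(\kappa,1)}$, we obtain $\Theta_{j-1}=\Gamma(1+b)$ and $\Theta_j=\Gamma(1+Y)$, where
\begin{align*}
b&=\frac{1-1/\Lambda}{\Gamma}\,\Ex_D\big(\Lambda^{\dim L-\kappa}\one[\kappa\geq1]\big),\\
Y&=\frac{1-1/\Lambda}{\Gamma}\,\Ex_D\big(\Lambda^{\dim L}\one[\kappa\geq1,\ f_e\perp L]\big).
\end{align*}
Here $0\leq Y\leq\Lambda-1$. Also $\Ex_{k_e}Y\geq\Lambda b/q$, since $q^{-\kappa}\geq(\Lambda/q)\Lambda^{-\kappa}$ for $\kappa\geq1$. By (\ref{chord}),
\[
\Ex_{k_e}(1+Y)^{-a}\leq1-ab\leq(1+b)^{-a},
\]
which proves the monotonicity. As $\Theta_n=\Lambda^{\dim K}$, we conclude that $1-P_{e_t}\leq\Theta_0^{-a}$.

We have $\Theta_0=1+(\Lambda^w-1)Q_1(1/\Lambda)$. Let $p=1/(w\Lambda)$, and delete channels in two independent rounds, with probabilities $p$ and $1/\Lambda-p$. If the first round leaves a cut with at most $w-1$ channels, the second removes it with probability at least $((1-1/w)/\Lambda)^{w-1}\geq\Lambda^{1-w}/3$. Hence $Q_1(1/\Lambda)\geq\Lambda^{1-w}Q_w(p)/3$, and
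\[
\Theta_0\geq1+(\Lambda-1)Q_w(p)/3 .
\]
Now (\ref{chord}) gives $1-P_{e_t}\leq1-Q_w(p)/6$.
\end{proof}

We turn to $q\geq w$, where the factor can be made quadratic in the number of bits of a message. We first reduce a harmful deletion to a small set of channels, and then show that the random code imitates the deletion of such a set.

A measure $\pi$ on subsets is \emph{$\sigma$-spread} if $\pi(\{T:T\supseteq A\})\leq\sigma^{|A|}$ for every $A$. Its total mass $\|\pi\|$ is then at most $1$. Expanding $z^{|T\cap A|}=\sum_{A'\subseteq T\cap A}(z-1)^{|A'|}$ gives
\begin{equation}\label{overlap}
\sum_T\pi(T)z^{|T\cap A|}\leq\exp(z\sigma|A|)\qquad(z\geq1).
\end{equation}
The next lemma combines a two-point inequality of Talagrand \cite{Tal}, which we reprove, with the use of spread measures and fragments in \cite{ALWZ}, \cite{FKNP}, \cite{PP}. It is close in spirit to the inequalities for global functions in \cite{KLM}.

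\begin{lemma}\label{cover}
Let $\mU'$ be an increasing family on a finite set. Let $R$ be a random member of $\mU'$ whose law is $\sigma$-spread and is pointwise at most $M\mu_b$. If $b,\tau>0$ and $3b+\tau\leq1$, then for every integer $m\geq1$,
\[
\mu_{3b+\tau}(\mU')\geq1-M2^{-m}-m\sigma/\tau .
\]
\end{lemma}
\begin{proof}
For a nonempty increasing family $\mA$, let $d(W)=\min_{A\in\mA}|A\setminus W|$. We first show that
\begin{equation}\label{tal}
\mu_{1/3}(\mA)\;\Ex_{W\sim\mu_{2/3}}4^{d(W)}\leq1 .
\end{equation}
This is clear on the empty ground set. Otherwise, let the two sections of $\mA$ at one element have $\mu_{1/3}$-measures $\alpha_0\leq\alpha_1$ and distance functions $d_0,d_1$. Then $d=d_1$ if $W$ contains that element, and $d=\min(d_0,1+d_1)$ if it does not. Put $\rho=\max(\alpha_0/\alpha_1,1/4)$. By induction, the left side of (\ref{tal}) is at most $(1+2\rho)(2+1/\rho)/9$. This is at most $1$ for $1/4\leq\rho\leq1$.

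Let $W\sim\mu_{3b}$ be independent of $R$. Call the pair $(R,W)$ \emph{bad} if $R\in\mU'$ but no $T\subseteq R$ with $|T|<m$ has $W\cup T\in\mU'$. Suppose for the moment that $R\sim\mu_b$. Condition on $\Omega=R\cup W$, and let $\mA$ consist of the members of $\mU'$ inside $\Omega$. The conditional laws of $R$ and of $W$ are product measures on $\Omega$, with parameters $1/(4-3b)\leq1/3$ and $3/(4-3b)\geq2/3$. A bad pair has $R\in\mA$ and $d(W)\geq m$. By (\ref{tal}), the conditional probabilities of these two events have product at most $4^{-m}$, so one of them is at most $2^{-m}$. For the given law of $R$, a pair is therefore bad with probability at most $M2^{-m}$.

For each pair that is not bad, choose a set $T\subseteq R$ as above. Given $W$, this defines a $\sigma$-spread measure $\pi$ on sets of size less than $m$, and $\Ex\|\pi\|\geq1-M2^{-m}$. For an independent $W'\sim\mu_\tau$, put
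\[
X=\sum_T\pi(T)\tau^{-|T|}\one[T\subseteq W'] .
\]
Given $W$, we have $\Ex X=\|\pi\|$, and (\ref{overlap}) gives $\Ex X^2\leq\|\pi\|\exp(m\sigma/\tau)$. By the Cauchy--Schwarz inequality, $Pr(X>0\mid W)\geq\|\pi\|\exp(-m\sigma/\tau)$. If $X>0$, then $W\cup W'\in\mU'$. Since $W\cup W'$ has a product law with parameter at most $3b+\tau$, the lemma follows.
\end{proof}

For the next lemma and theorem, assume that $q\geq w$ and put
\begin{gather*}
h=w\log_2q,\qquad\beta=\frac{1}{2^{10}qh},\qquad p=\frac{\beta}{64h},\\
M=4\beta^{-w},\qquad\ell=\frac{\log_2M}{\log_2(64h)} .
\end{gather*}
Then $\log_2M=2+10w+h+w\log_2h$. From $h\leq q^2$ we get $\log_2M\leq15h$. From $h=w\log_2w+w\log_2(q/w)\leq q\log_2h+q$ we get $\log_2M\leq2q\log_2(64h)$. Consequently,
\begin{equation}\label{ell}
\ell\leq\min(3h,2q).
\end{equation}
Call $T\subseteq E$ \emph{fatal} if $|T|\leq\ell$ and $Pr(K_T\neq0)\geq1/2$. We find fatal sets by conditioning on a maximal core, as in the spread approximation method of \cite{KZ}.

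\begin{lemma}\label{fatal}
Let $q\geq w$ and $D\sim\mu_p$. The event $\mE$ that $C_t(D)<w$ and $D$ contains no fatal set has probability less than $1/4$.
\end{lemma}
\begin{proof}
Suppose that $Pr(\mE)\geq1/4$. For each $D\in\mE$, fix $B(D)\subseteq E\setminus D$ with $|B(D)|<w$ and $D\cup B(D)\in\mU$. Let $\mE_{T,B}$ be the event that $\mE$ holds, $T\subseteq D$ and $B\subseteq B(D)$. Choose $T$ and $B$ to maximize $\beta^{-|T|-|B|}Pr(\mE_{T,B})$. Then $|B|<w$, and
\begin{equation}\label{core}
\tfrac14\beta^{|T|+|B|}\leq Pr(\mE_{T,B})\leq p^{|T|}.
\end{equation}
Thus $(64h)^{|T|}\leq M$, that is, $|T|\leq\ell$.

Condition on $\mE_{T,B}$. Let $E'=E\setminus(T\cup B)$, take an independent set $N\sim\mu_\beta$ on $E'$, and put
\[
D'=D\setminus T,\quad N'=N\cup(B(D)\setminus B),\quad R=D'\cup N'.
\]
Then $R$ belongs to $\mU'=\{A\subseteq E':A\cup T\cup B\in\mU\}$.

If $A\subseteq R$, then $A$ splits into three parts lying in $D$, $B(D)$ and $N$. By maximality, each of the $3^{|A|}$ splittings has probability at most $\beta^{|A|}$. So the law of $R$ is $3\beta$-spread.

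By (\ref{core}) and $p\leq\beta$, the law of $D'$ is at most $4\beta^{-|B|}\mu_p$ on $E'$. Given $D'$, the law of $N'$ is $\mu_\beta$ conditioned to contain $B(D)\setminus B$, so it is at most $\beta^{|B|-w}\mu_\beta$. Hence the law of $R$ is at most $M\mu_b$, where $b=p+\beta-p\beta\leq2\beta$.

Apply Lemma \ref{cover} with $\tau=1/(2q)$ and $m=\lceil\log_2M\rceil+3\leq19h$. Since $3b+\tau\leq1/q$,
\[
\mu_{1/q}(\mU')\geq1-\frac18-\frac{114}{1024}>\frac34 .
\]
By Lemma \ref{single} for $G-(T\cup B)$, each $x\neq0$ lies in $K_{T\cup B}$ with probability at least $3/4$. A proper subspace contains at most half of the nonzero messages. So $K_{T\cup B}=\mF^w$ with probability at least $1/2$. When this happens, the decoding matrix is zero, and by (\ref{rankone}) restoring $B$ raises its rank to at most $|B|<w$. Thus $T$ is fatal. But $T$ is contained in some $D\in\mE$, a contradiction.
\end{proof}

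\begin{thm}\label{large}
For every network $G$, every rate $w$ and every field of size $q\geq w$,
\[
P_{e_t}\geq2^{-11}\,Q_w\!\left(\frac{1}{2^{16}\,q\,(w\log_2q)^2}\right).
\]
\end{thm}
\begin{proof}
The argument of $Q_w$ is $p$. Assume first that $Q_w(p)\geq1/2$. Whenever $D\sim\mu_p$ contains a fatal set, select one by a fixed rule, and let $\pi(T)$ be the probability that $T$ is selected. Then $\pi$ is $p$-spread, and $\|\pi\|\geq1/4$ by Lemma \ref{fatal}. For $x\neq0$, put
\[
Y_x=\sum_T\pi(T)\,q^{|T|}\,\one[T\subseteq Z(x)] .
\]
Let $\Xi$ be the average of $Y_x$ over the nonzero $x\in K$, with $\Xi=0$ if $K=0$. We estimate $\Ex\,\Xi$ in two ways.

Fix a fatal set $T$ and the coefficients of all channels outside $T$. This determines $K_T$. Let $0\neq x\in K_T$, and consider the symbols produced by $x$ when $k_e=0$ on $T$. For $e\in T$, let $H_e$ be the space of vectors $k_e$ that annihilate the symbols entering $tail(e)$. It is a hyperplane if the tail is active, and the whole space otherwise.

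By induction along the channel order, $T\subseteq Z(x)$ holds exactly when $k_e\in H_e$ for all $e\in T$ and $\xi_e=1$ for those $e\in T$ with inactive tail. This event has probability $q^{-|T|}$. Conditionally on it, the symbols produced by $x$ are unchanged, so $x\in K$, and the vectors $k_e$ are independent and uniform in the spaces $H_e$.

Take a largest minor of $F_t$ that is nonzero when $k_e=0$ on $T$, the empty minor being $1$. Restore the vectors $k_e$ one at a time. An affine function on $H_e$ that is nonzero at the origin vanishes with probability at most $1/q$. By (\ref{rankone}) and (\ref{ell}), the minor stays nonzero with conditional probability at least $(1-1/q)^{2q}\geq1/16$. In that case $|K|\leq|K_T|$.

So the pair $(T,x)$ contributes at least $\pi(T)/(16(|K_T|-1))$ to the conditional expectation of $\Xi$. Sum over $x$, average over the coefficients outside $T$, and sum over $T$. This gives
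\begin{equation}\label{lowXi}
\Ex\,\Xi\geq\frac1{16}\sum_T\pi(T)Pr(K_T\neq0)\geq\frac{\|\pi\|}{32}.
\end{equation}

For the second estimate, let $r=\lceil h\rceil+6\leq8h$. By Lemma \ref{single},
\[
\Ex Y_x^{r+1}=\sum_{T_0,\dots,T_r}\ \prod_{i=0}^r\pi(T_i)\,q^{|T_i\cap(T_0\cup\dots\cup T_{i-1})|}.
\]
Sum over $T_r,\dots,T_1$ in turn, using (\ref{overlap}). Since $pq\ell r\leq24\cdot2^{-16}<\ln2$, we get
\[
\Ex Y_x^{r+1}\leq\|\pi\|\exp(pq\ell r^2)\leq2^r\|\pi\| .
\]
Now $Y_x\leq4+4^{-r}Y_x^{r+1}$, and there are $2^h$ messages. Therefore
\[
\Ex\,\Xi\leq4P_{e_t}+2^{h-r}\|\pi\|\leq4P_{e_t}+\|\pi\|/64 .
\]
Together with (\ref{lowXi}), this yields $P_{e_t}\geq\|\pi\|/256\geq2^{-10}$.

It remains to treat $0<Q_w(p)<1/2$. Join $g=\lceil1/Q_w(p)\rceil$ copies of $G$ in series, identifying each sink with the next source. After deletion, the new network has minimum cut capacity below $w$ with probability $1-(1-Q_w(p))^g\geq1/2$. So its failure probability is at least $2^{-10}$. A junction that receives rank $w$ sends independent uniform kernels, just as the source does. Hence that failure probability equals $1-(1-P_{e_t})^g\leq gP_{e_t}$. Since $g\leq2/Q_w(p)$, the theorem follows.
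\end{proof}

\begin{rem}
For each fixed $q$, the order $1/w$ in Theorem \ref{small} is optimal. For large $q$, the deletion probability in Theorem \ref{large} cannot be raised beyond order $1/(wq)$. The following example proves both statements.
\end{rem}

\begin{eg}\label{bundle}
Suppose that $P_{e_t}\geq c\,Q_w(p)$ for all networks, where $c>0$ is fixed. Let $G$ consist of $w+\delta$ parallel channels. A union bound over lines gives $P_{e_t}<q^{-\delta}/(q-1)$.

First choose $\delta$ with $2^{-\delta}\leq c/2$. Then $Q_w(p)<1/2$. If $p\geq(\delta+1)/w$, at least $\delta+1$ channels are deleted with probability at least $1/2$. So $p<(\delta+1)/w$.

Next choose $\delta=0$. Then $Q_w(p)\geq\min(wp,1)/2$ and $P_{e_t}<2/q$. So $p<4/(cwq)$ whenever $q\geq4/c$.
\end{eg}

\section{Conclusion}
At a fixed rate and a single sink, random linear network coding over a field of size $q$ is exactly as reliable as optimal routing after the channels have been deleted with some probability of order $1/q$. This holds uniformly over all acyclic networks, and it determines the required field size up to a factor depending only on the rate.

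The best dependence on the rate remains open. Example \ref{bundle} shows that a factor of order $w$ is needed. If an absolute factor in probability is allowed, we attain this order over each fixed field, and we attain $O(w^2\log^2q)$ for $q\geq w$. For $\log w\ll q<w$ our factors are not polynomial in $w$. We conjecture that $P_{e_t}\geq c\,Q_w(c/(wq))$ always holds for an absolute constant $c>0$.

\end{document}
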